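# Order-Optimal Bounds on the Information in Binarized Losses of Stable Algorithms via a Nuclear-Norm Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly rounding each evaluated loss to one bit turns the sample-wise information-theoretic generalization bound into an identity. The information term in that identity, however, is determined by the two risks it relates. We study the information that all $2n$ binarized losses jointly carry about the train-test split, given the supersample (bl-CMI).

Consider 1-Lipschitz losses and algorithms whose output moves by at most $\gamma$ in Euclidean norm when one sample is replaced, with $1/n\le\gamma\le n^{-1/4}$. We show that the worst-case bl-CMI over all dimensions is $\Theta(\gamma^{2/3}n+\gamma n^{5/4})$ for losses in $[0,1]$, and $\Theta(\gamma n+\gamma^2n^{3/2})$ for losses in $[\frac14,\frac34]$. In stochastic convex optimization with the latter range, gradient descent attains excess risk $O(1/\sqrt n)$ with bl-CMI $O(\sqrt n)$. On one linear problem, every learner of that accuracy has worst-case bl-CMI $\Omega(\sqrt n)$.

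The upper bounds come from a new dimension-free inequality. For a vector-valued function of uniform bits with increments of norm at most one, the information it transmits through a Gaussian channel is at most a universal constant times the expected nuclear norm of its discrete Jacobian.

## 1. Introduction

Conditional mutual information (CMI) was proposed as a common language for the different reasons why learning algorithms generalize (Steinke & Zakynthinou, 2020). It accounts for compression schemes, VC classes and differential privacy. Algorithmic stability (Bousquet & Elisseeff, 2002; Hardt et al., 2016) has been harder to include.

Stochastic convex optimization (SCO) shows the difficulty. Suitably tuned gradient descent is stable and minimax optimal, yet its evaluated losses can reveal $\Omega(n)$ nats about the training set (Haghifam et al., 2023). Attias et al. (2024) showed that, on some problem, every learner that is $\varepsilon$-accurate with high probability has CMI $\Omega(1/\varepsilon^2)$.

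Dong et al. (2025) responded by rounding each loss at random to one bit. For permutation-invariant algorithms, the mutual information between one rounded loss and one membership bit equals the binary Jensen-Shannon (JS) divergence between the empirical and population risks. Their bound is therefore exact, including on the example of Haghifam et al. They attribute this to the removal of superfluous membership information by rounding.

The identity cannot confirm that explanation. It concerns one loss and hides the data, and its information term is a function of the two risks alone. It says nothing about an observer who knows the supersample and sees all the rounded losses. We ask how much such an observer learns.

The standard answer adds up the contributions of individual samples. For stability $\gamma$ and losses bounded away from 0 and 1, it gives $O(\gamma^2n^2)$. This is vacuous at $\gamma\asymp n^{-1/2}$, the stability of the usual optimal algorithms for SCO. We determine the correct order. Our contributions are the following.

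- We bound the information passed through a Gaussian channel by the expected nuclear norm of the Jacobian, with no dimensional or logarithmic factor. This holds for functions of uniform bits with bounded increments (Lemma 3.1) and for smooth functions of Gaussian vectors (Theorem 4.1).
- For losses in $[\frac14,\frac34]$, we bound the bl-CMI of any algorithm by the singular values of its influence matrix (Theorem 3.2).
- For Lipschitz losses and Euclidean parameter stability, we determine the worst-case bl-CMI up to universal constants (Theorems 3.6 and 3.7). It is $o(n)$ exactly when $\gamma=o(n^{-1/4})$. Neither convexity nor smoothness is assumed.
- For SCO with losses in $[\frac14,\frac34]$, we show that learning at the minimax rate has a worst-case cost of $\Theta(\sqrt n)$ nats of bl-CMI (Theorem 3.9).

## 2. Preliminaries

Capital letters denote random variables, and logarithms are natural. We write $I(X;Y|Z)$ for conditional mutual information and $h$ for differential entropy. The Euclidean norm is $\|\cdot\|$. A matrix $M$ has columns $M_i$, singular values $\sigma_k(M)$, Frobenius norm $\|M\|_F$ and nuclear norm $\|M\|_*=\sum_k\sigma_k(M)$. The symbols $G$ and $G'$ denote standard Gaussian vectors independent of everything else. The constants $c,C>0$ are universal.

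### 2.1. Generalization Error

The training set $\mathbf Z=(Z_1,\dots,Z_n)$ is drawn i.i.d. from $\mu$. An algorithm outputs $W=\mathcal A(\mathbf Z,R)\in\mathcal W\subseteq\mathbb R^d$, where $R$ is an independent seed. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ and an independent $Z\sim\mu$, let

$$L_n=\frac1n\sum_{i=1}^n\mathbb E[\ell(W,Z_i)],\qquad L_\mu=\mathbb E[\ell(W,Z)],\qquad\overline{\mathrm{gen}}=L_\mu-L_n .$$

The excess risk is $L_\mu-\inf_{w}\mathbb E[\ell(w,Z)]$.

### 2.2. Supersample Setting

The supersample $\widetilde{\mathbf Z}=(\widetilde Z_i^0,\widetilde Z_i^1)_{i=1}^n$ consists of $2n$ independent draws from $\mu$. An independent uniform $U\in\{0,1\}^n$ selects the training set $(\widetilde Z_i^{U_i})_{i=1}^n$. The evaluated losses $L_i^u=\ell(W,\widetilde Z_i^u)$ form a vector $L\in[0,1]^{2n}$. We also index its coordinates by $p=(i,u)$.

### 2.3. Binarized Losses

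Following Dong et al. (2025), let the coordinates of $\bar L\in\{0,1\}^{2n}$ be conditionally independent with $\bar L_p\sim\mathrm{Bern}(L_p)$. We define

$$\text{bl-CMI}\triangleq I(\bar L;U|\widetilde{\mathbf Z})\le n\log2 .$$

Let $d_{\mathrm{JS}}(a\|b)$ be the JS divergence between $\mathrm{Bern}(a)$ and $\mathrm{Bern}(b)$. Then

$$\tfrac12\overline{\mathrm{gen}}^2\le d_{\mathrm{JS}}(L_n\|L_\mu)\le\frac1n\sum_{i=1}^nI(\bar L_i^0;U_i)\le\frac{\text{bl-CMI}}n.\tag{1}$$

The first two inequalities are due to Dong et al. The last follows from the independence of $U_1,\dots,U_n$ and $\widetilde{\mathbf Z}$.

Unlike the middle terms, bl-CMI controls every attack based on $(\bar L,\widetilde{\mathbf Z})$. By Pinsker's inequality, the expected fraction of correctly guessed membership bits is at most $\frac12+\sqrt{\text{bl-CMI}/(2n)}$.

Rounding adds little noise to a loss near 0 or 1. We therefore also consider losses in $[\frac14,\frac34]$, a range that any bounded loss has after an affine rescaling.

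## 3. Information Bounds via the Nuclear Norm

We start with the inequality behind all our upper bounds. For $f:\{0,1\}^n\to\mathbb R^N$, the discrete Jacobian $J(u)\in\mathbb R^{N\times n}$ has columns

$$J_i(u)=f(u^{i\to1})-f(u^{i\to0}),$$

where $u^{i\to a}$ is $u$ with coordinate $i$ set to $a$.

**Lemma 3.1.** *Let $U$ be uniform on $\{0,1\}^n$, and assume $\|J_i(u)\|\le1$ for all $i,u$. For every decomposition $J(u)=J'(u)+J''(u)$,*

$$I(U;f(U)+G)\le C_0\,\mathbb E\big[\|J'(U)\|_*+\|J''(U)\|_F^2\big],\qquad C_0=6300 .$$

*In particular,*

$$I(U;f(U)+G)\le C_0\,\mathbb E\sum_k\min\{\sigma_k(J(U)),\sigma_k(J(U))^2\}.$$

The classical bound charges $\sigma^2$ for each singular value, while Lemma 3.1 charges only $\sigma$ for the large ones. The singular values are taken before the expectation. The gain therefore persists when the singular vectors change with $u$, as they do in nonlinear models.

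The proof reveals $U$ through a sequence of Gaussian observations. At each step, a proximal map gives a test function whose correlation with $U$ bounds the information gained, up to a small error. This function is Lipschitz in the channel output. Summation by parts then pairs $J$ with a matrix of bounded operator norm, which produces the nuclear norm. All proofs are in Appendix B.

### 3.1. An Influence-based Bound

For fixed $\widetilde{\mathbf Z}$ and $R$, the loss vector $L$ is a function of $U$. We call its discrete Jacobian $J\in\mathbb R^{2n\times n}$ the *influence matrix*. Its entries record how exchanging one training sample changes each loss.

**Theorem 3.2.** *Assume $\ell(\cdot,\cdot)\in[\frac14,\frac34]$, and let $\kappa\ge1$ bound the norms of the columns of $J$ almost surely. Then*

$$\text{bl-CMI}\le12C_0\,\mathbb E\sum_k\min\{\kappa\,\sigma_k(J),\sigma_k(J)^2\}.$$

For comparison, $n\,\overline{\mathrm{gen}}=\sum_i\mathbb E[J_{(i,0),i}]$. The generalization error is thus the trace of a block of the influence matrix, divided by $n$. For bounded $\kappa$, the joint information is controlled by the nuclear norm of the same matrix.

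### 3.2. Order-Optimal Bounds for Stable Algorithms

We use two assumptions.

**Assumption 3.3.** For every $z$, the function $\ell(\cdot,z)$ is 1-Lipschitz in the Euclidean norm.

**Assumption 3.4.** $\|\mathcal A(\mathbf z,r)-\mathcal A(\mathbf z',r)\|\le\gamma$ for every seed $r$ and all datasets $\mathbf z,\mathbf z'$ differing in one sample.

The second is uniform argument stability (Liu et al., 2017; Bassily et al., 2020), required here for each seed. After the loss is smoothed, the chain rule writes the influence matrix as a product of two matrices of controlled Frobenius norm, plus a remainder. Lemma 3.1 then gives the following.

**Proposition 3.5.** *Under Assumptions 3.3 and 3.4, fix $\widetilde{\mathbf Z}$, $R$ and $0<K\le\sqrt n$. There is a randomized function $Y$ of $U$ such that*

$$I(U;Y)\le2C_0K,\qquad\frac1{2n}\mathbb E\big\|L-\mathbb E[L|Y]\big\|^2\le\frac{10C_0\gamma^2n}K .$$

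Without conditioning, the Efron-Stein inequality bounds the variance of each loss by $O(\gamma^2n)$. Revealing $O(K)$ nats divides this bound by $K$, on average over the $2n$ losses.

**Theorem 3.6.** *Under Assumptions 3.3 and 3.4, for every $d$, $\mu$ and $\gamma>0$,*

$$\text{bl-CMI}\le\begin{cases}C(\gamma n+\gamma^2n^{3/2})&\text{if }\ell(\cdot,\cdot)\in[\frac14,\frac34],\\[2pt]C(\gamma^{2/3}n+\gamma n^{5/4})&\text{if }\ell(\cdot,\cdot)\in[0,1].\end{cases}$$

All four terms are necessary.

**Theorem 3.7.** *Let $n\ge64$ and $1/n\le\gamma\le n^{-1/4}$. For each of the two loss ranges, there are a learning problem and a deterministic algorithm satisfying Assumptions 3.3 and 3.4 whose bl-CMI is at least $c$ times the corresponding bound of Theorem 3.6.*

For either range, the worst-case bl-CMI is therefore $o(n)$ if and only if $\gamma=o(n^{-1/4})$. This threshold depends on stability of the parameters. Stability of the losses alone is not enough.

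**Example 3.8.** For $n\ge64$, there is an algorithm with losses in $[\frac14,\frac34]$ and bl-CMI at least $cn$, although replacing one sample changes every loss by at most $n^{-1/2}$.

### 3.3. Stochastic Convex Optimization

By an SCO problem we mean that $\mathcal W$ is the Euclidean unit ball and each $\ell(\cdot,z)$ is convex and 1-Lipschitz, with values in $[\frac14,\frac34]$.

**Theorem 3.9.**

*(a) On every SCO problem and for every $\mu$, averaged projected subgradient descent with $T=n^2$ steps of size $\eta=n^{-3/2}$ has excess risk at most $7/\sqrt n$ and bl-CMI at most $C\sqrt n$.*

*(b) There is an SCO problem with linear losses and $d=\lfloor\sqrt n\rfloor$ with the following property. Let $0<\varepsilon\le n^{-1/4}/24$. If an algorithm has excess risk at most $\varepsilon$ for every $\mu$, then for some $\mu$,*

$$\text{bl-CMI}\ge\frac{10^{-6}}{\varepsilon^2\sqrt n}.$$

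Part (a) uses the step size and horizon of the counterexample of Haghifam et al. (2023). Rounding thus removes all but an $O(n^{-1/2})$ fraction of the membership information, on every SCO problem. Part (b) makes no stability assumption. With $\varepsilon=7/\sqrt n$ and $n$ large, it shows that the remaining $\sqrt n$ nats cannot be avoided. Table 1 summarizes the comparison.

Table 1: Worst-case bl-CMI for losses in $[\frac14,\frac34]$ and $1/n\le\gamma\le n^{-1/4}$.

| Approach | Under Assumptions 3.3 and 3.4 | Best minimax-rate learner in SCO |
|---|---|---|
| Sum of per-sample divergences | $O(\min\{\gamma^2n^2,n\})$ | $O(n)$ |
| Nuclear norm and matching lower bounds | $\Theta(\gamma n+\gamma^2n^{3/2})$ | $\Theta(\sqrt n)$ |

## 4. Extending beyond Binary Inputs

Since $C_0$ does not depend on the number of bits, Lemma 3.1 passes to the Gaussian limit. The restriction on the size of the increments then disappears.

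**Theorem 4.1.** *Let $X\sim N(0,I_m)$, and let $f:\mathbb R^m\to\mathbb R^N$ be $C^2$ with bounded first and second derivatives. Then*

$$I(X;f(X)+G)\le8C_0\,\mathbb E\sum_k\min\{\sigma_k(\nabla f(X)),\sigma_k(\nabla f(X))^2\}\le8C_0\,\mathbb E\|\nabla f(X)\|_* .$$

Both growth rates are necessary. For linear $f$, the information is $\frac12\sum_k\log(1+\sigma_k^2)$, which is quadratic near zero. For a unit step on $\mathbb R$ smoothed over width $\delta$, the information stays bounded below as $\delta\to0$. The derivative is $O(1/\delta)$ and vanishes outside an event of probability $O(\delta)$. Hence the linear growth at infinity cannot be replaced by $o(\sigma)$.

## 5. Related Works and Limitations

Steinke & Zakynthinou (2020) introduced evaluated CMI to connect their framework with uniform stability. Bounds that sum per-sample divergences appear in Raginsky et al. (2016) and Harutyunyan et al. (2021). Wang & Mao (2023) address the SCO counterexamples by multiplying information terms by a stability parameter. Sefidgaran et al. (2025) use random projection and lossy compression, with distortion measured by the generalization error. Yueksel (2026) proves an accuracy-information tradeoff for loss-difference CMI and notes that it does not cover the binarized bounds of Dong et al. Our results concern the joint information in the rounded losses of the original algorithm.

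The closest classical results to Theorem 4.1 are two consequences of the logarithmic Sobolev inequality (Gross, 1975). One is the bound $\frac12\mathbb E\|\nabla f\|_F^2$. The other is $\frac12\log\det(I_m+\mathbb E[\nabla f^\top\nabla f])$ (Efroimovich, 1979; see also Aras et al., 2019). The latter averages before taking the spectrum, so it does not detect a low-rank Jacobian whose row space varies.

Our proofs use several existing ideas:

- Repeated Gaussian observation is a discrete-time form of stochastic localization (Eldan, 2013).
- The infimum-convolution estimate (3) is a case of the hypercontractivity of Bobkov et al. (2001), proved by the method of Maurey (1991).
- The remainder in the Fenchel-Young inequality is from Carlier (2023), and the smoothing is from Lasry & Lions (1986).
- Theorem 3.9(b) uses fingerprinting (Bun et al., 2014) with a beta prior (Steinke & Ullman, 2017). Attias et al. (2024) applied fingerprinting to CMI.

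The results have limitations. Inserting Theorem 3.6 into (1) does not improve the direct stability bound $|\overline{\mathrm{gen}}|\le\gamma$. This loss is inherent to bl-CMI. By Theorem 3.9(b), the worst-case excess risk and the worst-case value of $\sqrt{\text{bl-CMI}/n}$ sum to at least $cn^{-3/8}$ for every learner. The algorithms in Theorem 3.7 depend on the order of the samples. We have not optimized the constants, and we do not know whether the increment condition in Lemma 3.1 is necessary.

## 6. Conclusion

We determined, up to constants, how much membership information can survive loss binarization for argument-stable algorithms with Lipschitz losses. The worst case is sublinear exactly when $\gamma=o(n^{-1/4})$. For SCO with losses in $[\frac14,\frac34]$, the minimax rate costs $\Theta(\sqrt n)$ nats. The upper bounds follow from one dimension-free inequality between mutual information and the nuclear norm of a Jacobian.

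## References

Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. A. A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., and Roy, D. M. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

Bobkov, S. G., Gentil, I., and Ledoux, M. Hypercontractivity of Hamilton-Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2, 2002.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Carlier, G. Fenchel-Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, 33, 2023.

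Dong, Y., Guo, H., Gong, T., Wen, W., and Li, C. Exactly tight information-theoretic generalization bounds via binary Jensen-Shannon divergence. *ICML*, 2025.

Efroimovich, S. Y. Information contained in a sequence of observations. *Problems of Information Transmission*, 15, 1979.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 23, 2013.

Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

Haghifam, M., Rodríguez-Gálvez, B., Thobaben, R., Skoglund, M., Roy, D. M., and Dziugaite, G. K. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*, 2023.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

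Harutyunyan, H., Raginsky, M., Ver Steeg, G., and Galstyan, A. Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*, 2021.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

Liu, T., Lugosi, G., Neu, G., and Tao, D. Algorithmic stability and hypothesis complexity. *ICML*, 2017.

Maurey, B. Some deviation inequalities. *GAFA*, 1, 1991.

Raginsky, M., Rakhlin, A., Tsao, M., Wu, Y., and Xu, A. Information-theoretic analysis of stability and bias of learning algorithms. *ITW*, 2016.

Sefidgaran, M., Nadjahi, K., and Zaidi, A. Tighter CMI-based generalization bounds via stochastic projection and quantization. *NeurIPS*, 2025.

Steinke, T. and Ullman, J. Tight lower bounds for differentially private selection. *FOCS*, 2017.

Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

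Villani, C. *Topics in Optimal Transportation*. AMS, 2003.

Wang, Z. and Mao, Y. Sample-conditioned hypothesis stability sharpens information-theoretic generalization bounds. *NeurIPS*, 2023.

Yueksel, H. An accuracy-information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

## A. Prerequisite Definitions and Lemmas

**Lemma A.1.** *(Donsker-Varadhan) If $g$ is $P$-integrable, then $\mathbb E_P[g]\le D_{\mathrm{KL}}(P\|Q)+\log\mathbb E_Q[e^g]$.*

**Lemma A.2.** *(Prékopa-Leindler) Let $g_0,g_1,g_2\ge0$ be measurable on $\mathbb R^n$, with $g_0(\frac{x+x'}2)^2\ge g_1(x)g_2(x')$ for all $x,x'$. Then $(\int g_0)^2\ge\int g_1\int g_2$.*

**Lemma A.3.** *(Kantorovich duality; Villani, 2003, Chapter 2) Let $P,Q$ be laws on $\mathbb R^N$ with finite second moments. There is a proper lower semicontinuous convex $\phi$, with conjugate $\phi^*$, such that $\mathbb E_P[\phi]+\mathbb E_Q[\phi^*]$ equals the maximum of $\mathbb E\langle A,B\rangle$ over couplings $(A,B)$ of $P$ and $Q$.*

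**Lemma A.4.** *(Guo et al., 2005) For a bounded random vector $V$,*

$$\mathbb E\|V-\mathbb E[V|V+G]\|^2\le2I(V;V+G).$$

This follows from their identity $I(V;V+G)=\frac12\int_0^1\mathrm{mmse}(s)\,ds$, since the minimum mean-square error is nonincreasing in the signal-to-noise ratio $s$.

**Lemma A.5.** *For compatible matrices, $\operatorname{tr}(AM)\le\|A\|_{\mathrm{op}}\|M\|_*$ and $\|PQ\|_*\le\|P\|_F\|Q\|_F$. Every $M$ factors as $PQ$ with $\|P\|_F^2=\|Q\|_F^2=\|M\|_*$.*

**Lemma A.6.** *(Lasry & Lions, 1986) Let $l$ be 1-Lipschitz on a subset of $\mathbb R^d$, and let $\lambda>0$. There is a differentiable 1-Lipschitz $g$ on $\mathbb R^d$ with $|g-l|\le\lambda$ on that subset and*

$$|g(x')-g(x)-\langle\nabla g(x),x'-x\rangle|\le\frac{\|x'-x\|^2}{2\lambda}.$$

*Proof.* Extend $l$ to a 1-Lipschitz function on $\mathbb R^d$, and put

$$l_1(y)=\inf_z\Big\{l(z)+\frac{\|y-z\|^2}{4\lambda}\Big\},\qquad g(x)=\sup_y\Big\{l_1(y)-\frac{\|x-y\|^2}{2\lambda}\Big\}.$$

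Both are 1-Lipschitz, with $l-\lambda\le l_1\le l$ and $l_1\le g\le l_1+\lambda/2$. The function $g+\|\cdot\|^2/(2\lambda)$ is convex. Moreover,

$$g(x)-\frac{\|x\|^2}{2\lambda}=\sup_y\Big\{l_1(y)-\frac{\|y\|^2}{4\lambda}-\frac{\|y-2x\|^2}{4\lambda}\Big\}$$

is concave, because the expression in braces is jointly concave. These two facts give differentiability and the stated estimate. □

## B. Omitted Proofs

Throughout, $S=2U-\mathbf 1\in\{\pm1\}^n$, and functions of $U$ are also regarded as functions of $S$. Three auxiliary lemmas prepare the proof of Lemma 3.1.

**Lemma B.1.** *(A Lipschitz denoiser) Let $V\in\mathbb R^N$ take finitely many values, and let $Y=V+G$. There is a 5-Lipschitz map $\chi:\mathbb R^N\to\mathbb R^N$ with*

$$\mathbb E\|V-\chi(Y)\|^2\le24\,I(V;Y).$$

*Proof.* Write $I=I(V;Y)$, $Y_-=V+\frac12G$ and $Y_+=V+\frac32G$. Given $V$, the vector $Y_-$ has the law of an average of four independent copies of $Y$. Hence $I(V;Y_-)\le4I$.

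Let $(A,B)$ be any coupling of the laws of $Y_-$ and $Y_+$. Adjoin $V'$ so that $(V',A)$ has the law of $(V,Y_-)$ and $V'-A-B$ is a Markov chain. Then

$$h(B-V')\ge h(B|V')=h(B)-I(V';B)\ge h(\tfrac32G)-4I.$$

Gaussians maximize entropy for a given second moment, so $\mathbb E\|B-V'\|^2\ge\frac94Ne^{-8I/N}$. The triangle inequality in $L^2$ gives

$$(\mathbb E\|B-A\|^2)^{1/2}\ge\sqrt N\big(\tfrac32e^{-4I/N}-\tfrac12\big)\ge\sqrt N(1-6I/N).$$

Thus $\mathbb E\|B-A\|^2\ge N-12I$, which is trivially true when $6I>N$. Since $\mathbb E\|Y_+-Y_-\|^2=N$, we obtain $\mathbb E\langle A,B\rangle\le\mathbb E\langle Y_-,Y_+\rangle+6I$. Lemma A.3 now supplies a convex $\phi$ with

$$\mathbb E\big[\phi(Y_-)+\phi^*(Y_+)-\langle Y_-,Y_+\rangle\big]\le6I .$$

Let $\Pi=(\mathrm{id}+\partial\phi)^{-1}$ be the proximal map of $\phi$, which is 1-Lipschitz. For any $a,b$, put $z=\Pi(a+b)$, so that $a+b-z\in\partial\phi(z)$. Add the inequalities

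$$\phi(a)\ge\phi(z)+\langle a+b-z,a-z\rangle,\qquad\phi^*(b)\ge\langle z,b\rangle-\phi(z).$$

This yields $\phi(a)+\phi^*(b)-\langle a,b\rangle\ge\|a-z\|^2$. As $Y_-+Y_+=2Y$, it follows that $\mathbb E\|Y_--\Pi(2Y)\|^2\le6I$. Finally, $V=2Y_--Y$, so $\chi(y)=2\Pi(2y)-y$ has the required properties. □

In the next two lemmas, $S$ has an arbitrary product law $\pi$ of full support on $\{\pm1\}^n$, and

$$X=\tfrac12S+G',\qquad Y=f(S)+G.$$

We fix a 5-Lipschitz map $\chi$ and a number $0<\epsilon\le1$.

**Lemma B.2.** *(A Lipschitz test function) There is a bounded continuous $\psi:\mathbb R^n\times\mathbb R^N\to\mathbb R^n$, which is $\sqrt{18/\epsilon}$-Lipschitz in its second argument, such that*

$$I(X;Y)+\tfrac12\mathbb E\|\psi(X,Y)\|^2\le\mathbb E\big\langle\psi(X,Y),S-\mathbb E[S|X]\big\rangle+\epsilon\,\mathbb E\|f(S)-\chi(Y)\|^2.\tag{2}$$

*Proof.* Define the convex functions

$$F(x,y)=\log\sum_s\pi(s)e^{\frac12\langle x,s\rangle+\langle y,f(s)\rangle-\frac12\|f(s)\|^2},\qquad F_0(x)=\log\sum_s\pi(s)e^{\frac12\langle x,s\rangle}.$$

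Evaluated at $(X,Y)$, their gradients are

$$\nabla_xF=\tfrac12\mathbb E[S|X,Y],\qquad\nabla_yF=\mathbb E[f(S)|X,Y],\qquad\nabla F_0=\tfrac12\mathbb E[S|X].$$

The information density of $(X,Y)$ is $\iota(x,y)=F(x,y)-F_0(x)-F(0,y)$. Because $\pi$ is a product law, $\nabla^2F_0\preceq\frac14I_n$. The density $p_X$ of $X$ therefore satisfies $-\nabla^2\log p_X\succeq\frac34I_n$.

*Step 1: infimum convolution.* Let

$$\underline\iota(x,y)=\inf_\alpha\{\iota(x+\alpha,y)+\tfrac38\|\alpha\|^2\}.$$

The difference $\iota-\underline\iota$ is bounded, since $\iota$ is uniformly Lipschitz in $x$. For $z=(x+x')/2$, strong log-concavity gives $p_X(z)^2\ge p_X(x)p_X(x')e^{\frac34\|z-x\|^2}$. Consequently,

$$\big(e^{\iota(z,y)}p_X(z)\big)^2\ge e^{2\underline\iota(x,y)}p_X(x)\,p_X(x').$$

Lemma A.2 yields, for every $y$,

$$\int e^{2\underline\iota(x,y)}p_X(x)\,dx\le1.\tag{3}$$

By Lemma A.1, $2\mathbb E[\underline\iota(X,Y)]\le I(X;Y)=\mathbb E[\iota(X,Y)]$. Hence

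$$\mathbb E[\underline\iota(X,Y)-\iota(X,Y)]\le-\tfrac12I(X;Y).\tag{4}$$

*Step 2: definition of $\psi$.* For each $(x,y)$, consider the strongly convex function

$$H(\alpha,\beta)=F(x+\alpha,y+\beta)-F(x,y)-\langle\alpha,\nabla F_0(x)\rangle-\langle\beta,\chi(y)\rangle+\frac{\|\alpha\|^2}4+\frac{\|\beta\|^2}{2\epsilon}.$$

Its unique minimizer $(\alpha_*,\beta_*)$ is continuous in $(x,y)$. Set $\psi=-\alpha_*$.

The Hessian bound gives $F_0(x+\alpha)-F_0(x)\le\langle\alpha,\nabla F_0(x)\rangle+\frac18\|\alpha\|^2$. Therefore

$$\min H\le\inf_\alpha H(\alpha,0)\le\underline\iota(x,y)-\iota(x,y).$$

In the other direction, bound $F$ below by its tangent plane at $(x,y)$ and minimize the terms in $\beta$. This gives

$$\min H\ge-\langle\psi,\nabla_xF-\nabla F_0\rangle+\tfrac14\|\psi\|^2-\tfrac\epsilon2\|\nabla_yF-\chi(y)\|^2 .$$

Take expectations at $(X,Y)$ and use (4). The gradient formulas and conditional Jensen's inequality then give (2).

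*Step 3: regularity of $\psi$.* The optimality conditions are

$$\nabla F(x+\alpha_*,y+\beta_*)=\big(\nabla F_0(x)-\alpha_*/2,\ \chi(y)-\beta_*/\epsilon\big).$$

The first component shows that $|\psi_i|\le2$. Now fix $x$, take two values of $y$, and denote the corresponding differences by $\Delta$. Put $z=\Delta y+\Delta\beta_*$. Monotonicity of $\nabla F$ gives

$$\tfrac12\|\Delta\alpha_*\|^2\le\Big\langle\Delta\chi+\frac{\Delta y}\epsilon,z\Big\rangle-\frac{\|z\|^2}\epsilon\le\frac\epsilon4\Big\|\Delta\chi+\frac{\Delta y}\epsilon\Big\|^2\le\frac9\epsilon\|\Delta y\|^2 .$$

This is the claimed Lipschitz bound. □

**Lemma B.3.** *(One observation) Assume $\|J_i(s)\|\le1$ for all $i,s$. Write $J=PQ+J''$, where $P,Q,J''$ are functions of $s$. With $\nu_i=\operatorname{Var}(S_i|X)$,*

$$I(X;Y)\le\frac{3.5}{\sqrt\epsilon}\,\mathbb E\Big[\|P\|_F\Big(\sum_i\nu_i^2\|Q_i\|^2\Big)^{1/2}\Big]+\frac e4\,\mathbb E\sum_i\nu_i^2\|J_i''\|^2+\epsilon\,\mathbb E\|f(S)-\chi(Y)\|^2 .$$

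*Proof.* Take $\psi$ from Lemma B.2, and let $\bar\psi(x,z)=\mathbb E_G[\psi(x,z+G)]$.

Given $X$, the coordinates of $S$ are independent. For a function $g$ of one sign, $\operatorname{Cov}(g(S_i),S_i|X)=\frac12\nu_i(g(1)-g(-1))$. Apply this with the other coordinates fixed, and integrate along the segment joining the two values of $f$. We obtain

$$\mathbb E\langle\psi(X,Y),S-\mathbb E[S|X]\rangle=\frac12\mathbb E\sum_i\nu_i\langle m_i,J_i\rangle,\tag{5}$$

where

$$m_i=\int_0^1\nabla_z\bar\psi_i\big(X,f(S)-\theta S_iJ_i\big)\,d\theta .$$

For a vector $t$ with $\|t\|\le1$, let $E_t=e^{\langle t,G\rangle-\|t\|^2/2}$. A Gaussian change of variables and integration by parts give two formulas:

$$\nabla_z\bar\psi_i(x,z+t)=\mathbb E_G[E_t\nabla_y\psi_i(x,z+G)]=\mathbb E_G[E_t(G-t)\psi_i(x,z+G)].\tag{6}$$

The derivative of $\psi$ exists almost everywhere by the Lipschitz property. For every unit vector $a$,

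$$\mathbb E[E_t^2]\le e,\qquad\mathbb E[E_t^2\langle G-t,a\rangle^2]=e^{\|t\|^2}(1+\langle t,a\rangle^2)\le2e .$$

*The part $J''$.* The second formula in (6) and Cauchy-Schwarz give $\|m_i\|^2\le2e\,\mathbb E_G[\psi_i(X,Y)^2]$. Thus

$$\frac12\mathbb E\sum_i\nu_i\langle m_i,J_i''\rangle\le\frac12\mathbb E\|\psi(X,Y)\|^2+\frac e4\mathbb E\sum_i\nu_i^2\|J_i''\|^2 .$$

*The part $PQ$.* The first formula gives $m_i=\mathbb E_G[\rho_i\nabla_y\psi_i(X,Y)]$, where $\rho_i=\int_0^1E_{-\theta S_iJ_i}\,d\theta$ and $\mathbb E_G[\rho_i^2]\le e$. By Lemma A.5 and Jensen's inequality,

$$\begin{aligned}\frac12\sum_i\nu_i\langle m_i,PQ_i\rangle&=\frac12\mathbb E_G\operatorname{tr}\big(\nabla_y\psi\;PQ\operatorname{diag}(\nu_i\rho_i)\big)\\&\le\frac12\sqrt{\frac{18e}\epsilon}\,\|P\|_F\Big(\sum_i\nu_i^2\|Q_i\|^2\Big)^{1/2}.\end{aligned}$$

Insert both estimates into (5) and then into (2). The terms $\frac12\mathbb E\|\psi\|^2$ cancel, and $\frac12\sqrt{18e}<3.5$. □

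**Proof of Lemma 3.1.** Let $S$ be uniform and $Y=f(S)+G$. Put

$$I=I(S;Y)<\infty,\qquad a=\mathbb E\|J'\|_*,\qquad b=\mathbb E\|J''\|_F^2 .$$

Factor $J'=PQ$ pointwise as in Lemma A.5. Take $\chi$ from Lemma B.1 for $V=f(S)$.

Let $X^{(r)}=\frac12S+G^{(r)}$ for $r\ge1$, with independent standard Gaussian noises. Since $H(S|X^{(\le r)})\to0$, the chain rule gives

$$I=\sum_{r\ge1}I(X^{(r)};Y|X^{(<r)}).$$

Given $X^{(<r)}$, the law of $S$ is a product law of full support. Lemma B.3 therefore applies to each term, always with the same map $\chi$. The relevant variances are

$$\nu_{r,i}=\operatorname{Var}(S_i|X^{(\le r)})=\operatorname{sech}^2(B_{r,i}),\qquad B_{r,i}=\tfrac12\sum_{k\le r}X_i^{(k)}.$$

The law of $B_{r,i}$ has density $e^{-r/8}\cosh(\cdot)$ with respect to $N(0,r/4)$. By symmetry, $|B_{r,i}|$ is independent of $S$. Hence

$$\mathbb E[\nu_{r,i}^2|S]\le\mathbb E[\operatorname{sech}(B_{r,i})]=e^{-r/8}.$$

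Apply Lemma B.3 with parameter $\epsilon_r$ and average over $X^{(<r)}$. Jensen's inequality, conditionally on $S$, gives

$$I(X^{(r)};Y|X^{(<r)})\le\frac{3.5}{\sqrt{\epsilon_r}}e^{-r/16}a+\frac e4e^{-r/8}b+24\epsilon_rI .$$

Choose $\epsilon_r=e^{-r/16}/768$. Since $\sum_{r\ge1}e^{-r/k}\le k$, summation yields

$$I\le3.5\sqrt{768}\cdot32\,a+2e\,b+\tfrac12I .$$

Thus $I\le6300a+11b$. For the second statement, let $J'$ be the part of the singular value decomposition of $J$ with singular values above 1. □

The next lemma transfers Gaussian-channel bounds to binarized losses.

**Lemma B.4.** *Fix $\widetilde{\mathbf Z}$ and $R$. Let $Y$ be conditionally independent of $\bar L$ given $U$. Suppose that $\mathbb E\|L-\mathbb E[L|Y]\|^2\le2n\delta^2$ for some $\delta\ge0$. Then*

$$I(\bar L;U)\le I(U;Y)+\begin{cases}\frac{32}3n\delta^2&\text{if }\ell(\cdot,\cdot)\in[\frac14,\frac34],\\[2pt]16n\delta&\text{if }\ell(\cdot,\cdot)\in[0,1].\end{cases}$$

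*Proof.* We have $I(\bar L;U)\le I(U;Y)+I(\bar L;U|Y)$. Take any functions $q_p(Y)\in(0,1)$. Compare with the law $\bigotimes_p\mathrm{Bern}(q_p)$ and bound each KL divergence by the $\chi^2$-divergence:

$$I(\bar L;U|Y)\le\sum_p\mathbb E\Big[\frac{(L_p-q_p)^2}{q_p(1-q_p)}\Big].$$

In the first case, take $q_p=\mathbb E[L_p|Y]$, so that $q_p(1-q_p)\ge\frac3{16}$.

In the second case, the claim is trivial for $\delta>\frac12$, and $\delta=0$ follows by a limit. Otherwise, let $q_p$ be the projection of $\mathbb E[L_p|Y]$ onto $[\delta,1-\delta]$. Then $q_p(1-q_p)\ge\delta/2$ and $\mathbb E\|L-q\|^2\le8n\delta^2$. □

Since $R$ is independent of $(U,\widetilde{\mathbf Z})$, we have $\text{bl-CMI}\le I(\bar L;U|\widetilde{\mathbf Z},R)$. For the upper bounds it therefore suffices to fix $\widetilde{\mathbf Z}$ and $R$ and average at the end.

**Proof of Theorem 3.2.** Let $Y=L/\kappa+G$. Lemma 3.1 gives

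$$\kappa^2I(U;Y)\le C_0\,\mathbb E\sum_k\min\{\kappa\sigma_k(J),\sigma_k(J)^2\}.$$

By Lemma A.4, Lemma B.4 applies with $n\delta^2=\kappa^2I(U;Y)$. Hence $I(\bar L;U)\le(1+\frac{32}3\kappa^2)I(U;Y)\le12\kappa^2I(U;Y)$. □

**Proof of Proposition 3.5.** Let $w(u)$ be the output for the split $u$. Put $\lambda=\gamma n^{1/4}$ and $\tau=K/\sqrt n\le1$. For each supersample point $\widetilde Z_p$, let $g_p$ be the smoothing of $\ell(\cdot,\widetilde Z_p)$ from Lemma A.6. Define

$$f(u)=\frac\tau{\gamma\sqrt{2n}}\big(g_p(w(u))\big)_p,\qquad Y=f(U)+G .$$

The columns of the discrete Jacobian $J$ of $f$ have norm at most $\tau\le1$.

Let $A(u)$ have rows $\nabla g_p(w(u))^\top$, and let $B(u)$ have columns $w(u^{i\to1})-w(u^{i\to0})$. Then $\|A\|_F\le\sqrt{2n}$ and $\|B\|_F\le\gamma\sqrt n$. Thus $J'=\frac\tau{\gamma\sqrt{2n}}AB$ satisfies $\|J'\|_*\le\tau\sqrt n=K$.

One of $u^{i\to1}$ and $u^{i\to0}$ equals $u$. By Lemma A.6, each entry of $J''=J-J'$ is therefore at most $\frac\tau{\gamma\sqrt{2n}}\cdot\frac{\gamma^2}{2\lambda}$ in absolute value. There are $2n^2$ entries, so

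$$\|J''\|_F^2\le\frac{n\tau^2\gamma^2}{4\lambda^2}=\frac{\tau^2\sqrt n}4\le K .$$

Lemma 3.1 gives $I(U;Y)\le2C_0K$.

Estimate $L$ by $\frac{\gamma\sqrt{2n}}\tau\mathbb E[f(U)|Y]$. The conditional mean of $L$ is at least as accurate. Lemma A.4 and the smoothing error $\lambda$ then give

$$\frac1{2n}\mathbb E\|L-\mathbb E[L|Y]\|^2\le2\lambda^2+\frac{2\gamma^2}{\tau^2}\cdot4C_0K\le\frac{10C_0\gamma^2n}K,$$

where we used $\lambda^2=\gamma^2\sqrt n\le\gamma^2n/K$. □

**Proof of Theorem 3.6.** Combine Proposition 3.5 with Lemma B.4, for any $0<K\le\sqrt n$.

For losses in $[\frac14,\frac34]$, the bound is $C(K+\gamma^2n^2/K)$. Take $K=\min\{\gamma n,\sqrt n\}$.

For losses in $[0,1]$, the bound is $C(K+\gamma n^{3/2}/\sqrt K)$. Take $K=\min\{\gamma^{2/3}n,\sqrt n\}$. □

Both lower bounds use the following estimate.

**Lemma B.5.** *For any function $v=v(\bar L,\widetilde{\mathbf Z})\in\mathbb R^n$ with $0<\mathbb E\|v\|^2<\infty$,*

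$$\text{bl-CMI}\ge\frac{(\mathbb E\langle S,v\rangle)^2}{2\,\mathbb E\|v\|^2}.$$

*Proof.* Independence of the $S_i$ and Pinsker's inequality give

$$\text{bl-CMI}\ge\sum_iI(S_i;\bar L,\widetilde{\mathbf Z})\ge\tfrac12\mathbb E\big\|\mathbb E[S|\bar L,\widetilde{\mathbf Z}]\big\|^2 .$$

The claim follows by Cauchy-Schwarz. □

**Proof of Theorem 3.7 and Example 3.8.** Let $n_0\in(n/2,n]$ be a power of two. Fix an integer $1\le k\le n_0$, an amplitude $0<\delta\le\frac14$ and an offset $b\in\{0,\frac14\}$. Let $h_1,\dots,h_k\in\{\pm n_0^{-1/2}\}^{n_0}$ be orthonormal rows of a normalized Hadamard matrix.

Let $\mu$ be uniform on $\{\pm1\}\times\{1,\dots,k\}$. Write $\xi\in\{\pm1\}^{n_0}$ for the signs of the first $n_0$ training samples, and put $T_j=\langle h_j,\xi\rangle$. We will arrange that

$$\ell(W,(\pm1,j))=b+\delta+\delta\operatorname{clip}(T_j)\in[b,b+\tfrac12],\tag{7}$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$.

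*The information in (7).* Write $\widetilde Z_p=(\widetilde\xi_p,j_p)$, and define

$$\zeta=\sum_p(\bar L_p-b-\delta)h_{j_p},\qquad v_i=\tfrac12(\widetilde\xi_i^1-\widetilde\xi_i^0)\zeta_i\quad(i\le n_0),$$

with $v_i=0$ for $i>n_0$. The vector $\xi'$ of test signs is centered and independent of $\zeta$. Hence

$$\mathbb E\langle S,v\rangle=\tfrac12\mathbb E\langle\xi-\xi',\zeta\rangle=n\delta\,\mathbb E[T_1\operatorname{clip}(T_1)]\ge n\delta/2 .$$

The last step uses $t\operatorname{clip}(t)\ge t^2-\frac4{27}t^4$, together with $\mathbb E[T_1^2]=1$ and $\mathbb E[T_1^4]\le3$.

By orthonormality, only pairs with $j_p=j_{p'}$ contribute to $\|\zeta\|^2$. Each diagonal term has mean at most $b+\delta$, and each off-diagonal term has mean at most $\delta^2/k$. Therefore

$$\mathbb E\|v\|^2\le\mathbb E\|\zeta\|^2\le2n(b+\delta)+4n^2\delta^2/k.$$

Lemma B.5 now gives

$$\text{bl-CMI}\ge\frac1{48}\min\Big\{k,\frac{n\delta^2}{b+\delta}\Big\}.\tag{8}$$

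*First realization.* Let $W=\delta(T_1,\dots,T_k)$ and $\ell(w,(\pm1,j))=b+\delta+\delta\operatorname{clip}(w_j/\delta)$. The loss is 1-Lipschitz, and replacing a sample moves $W$ by at most $2\delta\sqrt{k/n_0}$. This is at most $\gamma$ when $1\le K\le n/2$, $k=\lceil K\rceil$ and $\delta=\frac\gamma4\sqrt{n/K}$.

- For $b=\frac14$, take $K=\gamma n$. Then $\delta=\sqrt\gamma/4$, and (8) gives $c\gamma n$.
- For $b=0$, take $K=\gamma^{2/3}n$. Then $\delta=\gamma^{2/3}/4$, and (8) gives $c\gamma^{2/3}n$.

Both values of $K$ lie in $[1,n/2]$ under the hypotheses of the theorem.

*Second realization.* Let $k=n_0$, $\delta=\gamma n^{1/4}/4$ and $W=\gamma\xi/2$. Take $\mathcal W=\{\pm\gamma/2\}^{n_0}$ and define the loss by (7). Assumption 3.4 holds.

If two sign vectors differ in $r$ coordinates, their outputs are at distance $\gamma\sqrt r$. Their losses differ by at most

$$2\delta\min\{1,r/\sqrt{n_0}\}\le2\delta\sqrt r\,n_0^{-1/4}\le\gamma\sqrt r .$$

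Thus Assumption 3.3 also holds. Now (8) gives $c\gamma^2n^{3/2}$ for $b=\frac14$, and $c\gamma n^{5/4}$ for $b=0$. The better of the two realizations proves Theorem 3.7.

For Example 3.8, use the first realization with $k=n_0$ and $b=\delta=\frac14$. Replacing a sample changes each loss by at most $2\delta/\sqrt{n_0}\le n^{-1/2}$, while (8) gives $cn$. □

**Proof of Theorem 3.9.** *(a)* Start at the origin and use subgradients of norm at most 1. We recall the stability argument of Bassily et al. (2020). Let $\delta_t$ be the distance between the iterates on neighboring datasets. Monotonicity of subgradients on the $n-1$ shared samples and nonexpansiveness of the projection give

$$\delta_{t+1}^2\le\delta_t^2+4\eta\delta_t/n+4\eta^2 .$$

Hence $\max_{t\le T}\delta_t\le4\eta T/n+2\eta\sqrt T=6/\sqrt n$. The averaged iterate therefore satisfies Assumption 3.4 with $\gamma=6/\sqrt n$, and Theorem 3.6 gives $\text{bl-CMI}\le C\sqrt n$.

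The optimization error is at most $\frac1{2\eta T}+\frac\eta2\le1/\sqrt n$, and $\overline{\mathrm{gen}}\le\gamma$. The excess risk is thus at most $7/\sqrt n$.

*(b)* Let $\mathcal Z=\{\xi e_a:\xi=\pm1,\ 1\le a\le d\}$ and $\ell(w,z)=\frac12-\frac14\langle w,z\rangle$. For $\theta\in(-1,1)^d$, define

$$\mu_\theta(\xi e_a)=\frac{1+\xi\theta_a}{2d},\qquad\bar w(\theta)=\mathbb E_\theta[W].$$

The map $\bar w$ is polynomial. The accuracy assumption says that

$$\langle\bar w(\theta),\theta\rangle\ge\|\theta\|-4d\varepsilon.\tag{9}$$

*A test vector.* Write $\widetilde Z_p=\xi_pe_{a_p}$, and let $N_a$ count the supersample points with $a_p=a$. Put

$$\widehat W_a=\frac1{N_a}\sum_{p:a_p=a}\xi_p(2-4\bar L_p),$$

with $\widehat W_a=0$ if $N_a=0$. Given $(W,\widetilde{\mathbf Z},U)$ with $N_a>0$, this estimate has mean $W_a$ and variance at most $4/N_a$. Define

$$t_p=\widehat W_{a_p}(\xi_p-\theta_{a_p}),\qquad v_i=t_{(i,1)}-t_{(i,0)} .$$

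Then $\langle S,v\rangle$ is the sum of $t_p$ over training points minus the sum over test points. Averaging over the rounding replaces $\widehat W$ by $W$, after which the test terms have mean zero. The score in $\theta_a$ of a sample $\xi e_{a'}$ is $\mathbb 1_{a'=a}(\xi-\theta_a)/(1-\theta_a^2)$. It follows that

$$\mathbb E_\theta\langle S,v\rangle=\Gamma(\theta)\triangleq\sum_a(1-\theta_a^2)\,\partial_a\bar w_a(\theta).$$

Also, $\|W\|\le1$ and $\mathbb E[\max_aN_a]\le2n/d+(\sum_a\operatorname{Var}N_a)^{1/2}\le2n/d+\sqrt{2n}$. Hence

$$\mathbb E_\theta\|v\|^2\le8\,\mathbb E\sum_aN_a\widehat W_a^2\le8\big(\mathbb E[\max_aN_a]+4d\big)\le80\sqrt n.\tag{10}$$

*Choice of $\theta$.* Let $\beta=1/(576d\varepsilon^2)$, which is at least 1 by hypothesis. Draw the $\theta_a$ independently with density proportional to $(1-t^2)^{\beta-1}$ on $(-1,1)$. Then $\mathbb E[\theta_a^2]=1/(2\beta+1)$ and $\mathbb E[\theta_a^4]\le3(\mathbb E[\theta_a^2])^2$. By Hölder's inequality,

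$$\mathbb E\|\theta\|\ge\frac{(\mathbb E\|\theta\|^2)^{3/2}}{(\mathbb E\|\theta\|^4)^{1/2}}\ge\sqrt{\frac d{3(2\beta+1)}}\ge\sqrt{\frac d{9\beta}}=8d\varepsilon .$$

Integration by parts and (9) give

$$\mathbb E[\Gamma(\theta)]=2\beta\,\mathbb E\langle\theta,\bar w(\theta)\rangle\ge8\beta d\varepsilon=\frac1{72\varepsilon}.$$

Some $\theta$ therefore has $\Gamma(\theta)\ge1/(72\varepsilon)$. For this $\theta$, Lemma B.5 and (10) yield

$$\text{bl-CMI}\ge\frac1{160\cdot72^2\,\varepsilon^2\sqrt n}\ge\frac{10^{-6}}{\varepsilon^2\sqrt n}.\qquad\square$$

**Proof of Theorem 4.1.** Take $mK$ independent uniform signs $S_{jk}$, and let $X_K=K^{-1/2}(\sum_{k\le K}S_{jk})_{j\le m}$. By Taylor's theorem, column $(j,k)$ of the discrete Jacobian of $f(X_K)$ equals

$$2K^{-1/2}\partial_jf(X_K)+O(1/K),$$

where the implied constant depends only on $f$. For large $K$, all columns have norm at most 1. Moreover,

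$$J=2\nabla f(X_K)M+E,$$

where $M\in\mathbb R^{m\times mK}$ has orthonormal rows and $\|E\|_F^2=O(1/K)$.

Split the first term at singular value 1, and add $E$ to the part with small singular values. Lemma 3.1 gives

$$I(X_K;f(X_K)+G)\le8C_0\,\mathbb E\sum_k\min\{\sigma_k(\nabla f(X_K)),\sigma_k(\nabla f(X_K))^2\}+O(1/K).$$

The integrand is a bounded continuous function of $X_K$. By the central limit theorem, $(X_K,f(X_K)+G)$ converges in law to $(X,f(X)+G)$. Lower semicontinuity of mutual information completes the proof. □
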